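# Runaway Selection: Gaussian Online Bayes Is Inconsistent for Poisson Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that recursive Gaussian approximation of Bayes's rule can be inconsistent in a correctly specified, log-concave model. The model is Poisson regression with Gaussian covariates, in any dimension $d\ge2$. From every Gaussian prior, and for every fixed mini-batch size, assumed density filtering, online variational Bayes and the online Laplace approximation each diverge with positive probability. The mean escapes to infinity while the covariance shrinks faster than any power of the sample size. With one observation per update, this probability tends to one as the prior mean moves away from the truth. The online Bernstein–von Mises theorem therefore does not extend in general to single observations, as Lee, Choi and Chae conjectured, nor to any fixed batch size. The failure occurs even though the approximation errors of the individual updates are summable.

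**Keywords:** Bayesian inference · replicator equation · natural gradient · assumed density filtering · Bernstein–von Mises theorem · Poisson regression

## 1 Introduction

Inference is a kind of selection. Each observation reweights a population of hypotheses by how well they predicted it, and Bayes's rule is the solution of the corresponding replicator equation. An online learner usually cannot store this population, so it keeps a Gaussian and returns to the Gaussian family after every update. Raab et al. (2022) supply a principle for doing so: Fisher–Rao natural gradient descent (FR-NGD) is the least-squares projection of replicator dynamics onto a parametric family.

That guarantee concerns a single instant. Does a learner that projects well at every step eventually find the truth? The most favorable setting is a correctly specified, smooth, log-concave model with independent data. The loss has no spurious minima, and the exact posterior is itself asymptotically Gaussian.

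**We show that the answer is no, already for Poisson regression** (Theorem 1). The cause is a feedback loop. Suppose that the learner grossly overpredicts a count. The likelihood then imposes what is nearly an inequality constraint on the hypothesis, but a Gaussian can only record it as an equality, held with great confidence. Higher confidence means that only larger predictions get corrected, so later equalities are recorded at larger values. We call this loop *runaway selection*. Along a runaway trajectory, **the one-step errors are summable, yet the distance to the exact posterior tends to its maximum** (Theorem 2).

### 1.1 Related Work

Opper and Winther (1999) derive the asymptotic efficiency of Gaussian assumed density filtering by a local analysis that presupposes convergence. Online variational Bayes appears in Broderick et al. (2013), and its Gaussian form in Lambert et al. (2022). Khan and Rue (2023) and Jones et al. (2024) relate such updates to natural gradients. Chérief-Abdellatif et al. (2019) prove regret bounds for tempered, linearized variants.

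The closest work is the online Bernstein–von Mises theorem of Lee et al. (2026a). Under regularity conditions, they show that Gaussian online variational Bayes approaches the exact posterior in total variation. In fixed dimension, with $N$ observations, they require batches much larger than $(\log N)^4$. On numerical evidence, they conjecture that the theorem fails for batches of size one. Lee et al. (2026b) then obtain a one-pass theorem for a different algorithm, which linearizes the update and begins with a batch warm start. For logistic regression, Bercu et al. (2020) and de Vilmarest and Wintenberger (2021) prove convergence of truncated linearized recursions.

Divergence of the extended Kalman filter in system identification is classical (Ljung, 1979). That setting involves linearization and a non-convex criterion. The updates studied here use the full convex loss and are implicit, a feature valued for its stability in stochastic gradient methods (Toulis and Airoldi, 2017). We know of no earlier proof that they can be inconsistent in a regular, correctly specified, log-concave model.

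## 2 Preliminaries

We fix the model in Section 2.1, recall the projection principle in Section 2.2, and define the three filters in Section 2.3.

### 2.1 Setting

Fix $h^\star\in\mathbb R^d$. The observations are independent pairs $(X,Y)$ with
$$X\sim\mathcal N(0,I_d),\qquad Y\mid X\sim\mathrm{Poisson}(e^{X\cdot h^\star}).$$
Our filters are equivariant under invertible linear maps, so any nonsingular covariance for $X$ gives the same results. Data arrive in batches of a fixed size $b\ge1$. Up to a constant, the negative log-likelihood of a batch is
$$\mathcal L(h)=\sum_{j=1}^b\big(e^{x_j\cdot h}-y_j\,x_j\cdot h\big).$$

| Symbol | Meaning |
|---|---|
| $\rho=\mathcal N(m,C)$ | the learner's distribution over hypotheses $h$ |
| $P=C^{-1}$ | its precision |
| $\rho^+\propto\rho e^{-\mathcal L}$ | the exact update of $\rho$ by one batch |
| $\rho'=\mathcal N(m',C')$ | the Gaussian that replaces $\rho^+$ |
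| $\rho_t,\ m^{(t)},\ P^{(t)}$ | the learner's state after $t$ batches |
| $\pi_t$ | the exact posterior after $t$ batches, from the prior $\rho_0$ |

All Gaussian priors are nondegenerate.

### 2.2 Projected Replicator Dynamics

The replicator equation $\dot\rho=\rho\,(\mathbb E_\rho\mathcal L-\mathcal L)$ carries $\rho$ to $\rho^+$ in unit time. Along it, a fixed statistic $f$ obeys the Price equation
$$\tfrac{d}{dt}\mathbb E_\rho f=-\mathrm{Cov}_\rho(f,\mathcal L).$$
Raab et al. (2022) show that FR-NGD preserves this equation for linear combinations of the score. For Gaussians, these are the centered polynomials of degree at most two, and the projected dynamics are
$$P\dot m=-\mathbb E_\rho\nabla\mathcal L,\qquad \dot P=\mathbb E_\rho\nabla^2\mathcal L.\tag{1}$$

### 2.3 Three Gaussian Filters

**Definition 1.** A *Gaussian filter* applies one of the following rules to every batch.

- *Assumed density filtering:* $\rho'$ has the mean and covariance of $\rho^+$. Equivalently, it minimizes $\mathrm{KL}(\rho^+\|\rho')$.
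- *Online variational Bayes:* $\rho'$ minimizes $\mathrm{KL}(\rho'\|\rho^+)$.
- *Online Laplace approximation:* $m'$ is the mode of $\rho^+$, and $P'=-\nabla^2\log\rho^+(m')$.

The first rule runs the exact replicator dynamics and retains only the expectations of the scores. The second is the backward Euler step of (1), of unit length, in the natural parameters $(Pm,P)$. All three satisfy a common finite-step form of (1).

**Lemma 1 (Projected Update).** *For each filter, $(m',P')$ is continuous in $(m,P,x_1,\dots,x_b)$. Write $u_j'=x_j\cdot m'$ and $s_j=x_j^\top Cx_j$. There are numbers $w_j>0$ such that*
$$P(m'-m)=\sum_j(y_j-w_j)x_j,\tag{2}$$
$$u_j'\le\log w_j\le u_j'+s_j/2,\tag{3}$$
$$P\preceq P'\preceq P+\sum_jw_jx_jx_j^\top,\tag{4}$$
$$P'\succeq e^{-s_j}w_jx_jx_j^\top\quad\text{for each }j.\tag{5}$$

The proof is in Section A.1. The number $w_j$ is the count predicted at $x_j$ after the update. Our proof of divergence uses nothing about the filters beyond this lemma.

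## 3 Runaway Selection

**Definition 2.** *Runaway* is the event $\mathcal R$ that, for all sufficiently large $t$,
$$|m^{(t)}|\ge\exp\big((\log t)^{1/8}\big)\qquad\text{and}\qquad\log\lambda_{\min}(P^{(t)})\ge\exp\big((\log t)^{1/8}\big).$$

**Theorem 1 (Runaway Selection; Main Result).** *Fix $d\ge2$, $b\ge1$, $h^\star\in\mathbb R^d$, and any of the three filters.*

1. *For every Gaussian prior, $\Pr(\mathcal R)>0$. The supremum of $\Pr(\mathcal R)$ over Gaussian priors is one.*
2. *If $b=1$ and the prior covariance is fixed, then $\Pr(\mathcal R)\to1$ as $|m^{(0)}|\to\infty$.*

The proof occupies Sections A.2–A.4. To see its structure, put $z=\log\lambda_{\min}(P)$ and suppose that $z$ and $|m|$ are large. An observation with $x\cdot m$ well below $z$ has almost no effect. One with $x\cdot m$ well above $z$ moves the mean to the hyperplane $x\cdot m\approx z$ and multiplies $\det P$ by a large factor. Such corrections therefore raise $z$ while keeping $|m|\gtrsim z/|x|$.

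The difficulty is that corrections could become too rare, since they require a Gaussian deviation of size $r\approx z/|m|$. We show that the precision repeatedly develops a single weak direction, nearly orthogonal to $m$. The next correction must travel along that direction. With probability of order $1/r$, it meets its hyperplane at such a shallow angle that $|m|$ increases severalfold. These jumps keep $r$ polylogarithmic in the number of corrections.

**Theorem 2 (Accurate Steps, Inaccurate Limit).** *Almost surely, $\pi_t$ converges weakly to the point mass at $h^\star$. Almost surely on $\mathcal R$,*
$$\sum_{t\ge1}d_{\mathrm{TV}}(\rho_t,\rho_{t-1}^+)<\infty\qquad\text{and}\qquad d_{\mathrm{TV}}(\rho_t,\pi_t)\to1.$$

We prove this in Section A.5.

### 3.1 Applications

**No fixed batch size yields a general online Bernstein–von Mises theorem.** The exact posterior in our model is asymptotically normal, by the standard theory for convex losses (Hjort and Pollard, 1993). By Theorems 1 and 2, however, $d_{\mathrm{TV}}(\rho_t,\pi_t)$ does not tend to zero in probability, for any Gaussian prior and any $b$. With $b=1$ and the variational filter, this is the failure conjectured by Lee et al. (2026a). Their experiments suggested a loss of efficiency, whereas here consistency itself is lost.

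**The convergence presupposed in the efficiency analysis of assumed density filtering is a real assumption.** It does not follow from smoothness, log-concavity and correct specification.

**A finite warm start does not restore consistency of these filters.** Whatever Gaussian is computed from an initial segment of the data, Theorem 1 applies to it conditionally as a new prior.

### 3.2 Limitations

The conjecture of Lee et al. (2026a) is stated informally. We settle it as a statement about regular models in general, and make no claim about logistic regression, their worked example. Nor do we analyze growing batches.

Our proof uses unbounded, centered Gaussian covariates without an intercept, and it does not cover linearized updates. For a well-placed prior, the lower bound it gives on $\Pr(\mathcal R)$ is extremely small. Part 2 of Theorem 1 shows that failure becomes typical under sufficiently poor initialization, but gives no practical threshold. The exponent $1/8$ is not optimized.

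## 4 Conclusion

Three standard Gaussian filters share the projected form of replicator dynamics in Lemma 1, and in Poisson regression that form suffices to produce divergence. Each update on a runaway trajectory is eventually an excellent approximation of Bayes's rule. A proof of consistency must therefore control more than the total variation error of each step. It must account for what the projection does to hypotheses in the far tails, where the truth may lie.

## A Deferred Proofs

Section A.1 proves Lemma 1. Section A.2 divides time into epochs and analyzes a single epoch. Section A.3 shows that a certain family of states traps the filter, and Section A.4 shows how the filter enters it. Section A.5 proves Theorem 2.

### A.1 Proof: The Projected Update

*Laplace.* Take $w_j=e^{u_j'}$. Stationarity of the mode is (2), and $P'=P+\sum_jw_jx_jx_j^\top$. This gives (3)–(5).

*Variational Bayes.* Let $S=(C')^{1/2}$ and $Z\sim\mathcal N(0,I)$. Up to a constant, the objective is
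$$\mathbb E\,\mathcal L(m'+SZ)+\tfrac12(m'-m)^\top P(m'-m)+\tfrac12\operatorname{tr}(SPS)-\log\det S.$$
It is strongly convex in $(m',S)$ and tends to infinity at the boundary of $\{S\succ0\}$, so it has a unique minimizer. Put $w_j=\exp(u_j'+x_j^\top C'x_j/2)$. Stationarity in $m'$ and $C'$ gives (2) and $P'=P+\sum_jw_jx_jx_j^\top$. Hence $C'\preceq C$, and (3)–(5) follow.

In both cases, continuity holds because the update is determined by the unique minimizer of a strongly convex objective that is jointly continuous in its argument and the parameters.

*Assumed density filtering.* Continuity follows from dominated convergence. Write $\rho^+\propto e^{-U}$, take expectations under $\rho^+$, and put $w_j=\mathbb Ee^{x_j\cdot h}$. Integration by parts gives
$$\mathbb E\nabla U=0,\qquad\mathbb E[(h-m')\nabla U^\top]=I,\qquad\mathbb E[\nabla U\nabla U^\top]=\mathbb E\nabla^2U.$$
The first identity is (2). By Cauchy–Schwarz, the other two give $P'\preceq\mathbb E\nabla^2U$, the upper bound in (4).

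We use the inequality of Brascamp and Lieb (1976, Theorem 4.1): under a density proportional to $e^{-U}$ with $\nabla^2U\succ0$,
$$\operatorname{Var}(x\cdot h)\le\mathbb E[x^\top(\nabla^2U)^{-1}x].$$
Since $\nabla^2U\succeq P$, it gives $C'\preceq C$, completing (4).

The densities $\nu_\alpha\propto\rho^+e^{\alpha x_j\cdot h}$ follow the replicator equation for a linear loss, and their potentials all have Hessian $\nabla^2U$. The Price equation and the Brascamp–Lieb inequality give
$$\tfrac{d}{d\alpha}\mathbb E_{\nu_\alpha}[x_j\cdot h]=\operatorname{Var}_{\nu_\alpha}(x_j\cdot h)\le s_j.$$
Integrating twice yields $\log\mathbb Ee^{\pm x_j\cdot h}\le\pm u_j'+s_j/2$. With Jensen's inequality, this proves (3).

Finally, $\nabla^2U\succeq e^{x_j\cdot h}x_jx_j^\top$, so
$$x_j^\top C'x_j\le\mathbb Ee^{-x_j\cdot h}\le e^{-u_j'+s_j/2}\le e^{s_j}/w_j.$$
This is equivalent to (5). ∎

### A.2 Three Lemmas on Epochs

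We number epochs by $k=k_0,k_0+1,\dots$, where $k_0$ is large. In this section and the next, all constants and all $O(\cdot)$ and $o(\cdot)$ bounds are deterministic and depend only on $d,b,h^\star$. Set $a=30d$.

Let $(m_k,P_k)$ be the state at the start of epoch $k$. Define
$$\lambda_k=\lambda_{\min}(P_k),\quad z_k=\log\lambda_k,\quad V_k=m_k^\top P_km_k,\quad\hat m_k=\frac{m_k}{|m_k|},\quad r_k=\frac{z_k-\sqrt k}{|m_k|}.$$
Quadratic forms such as $V_k$ are the usual Lyapunov functions of recursive least squares. Choose an orthonormal eigenbasis of $P_k$ measurably, and let $v_k$ be its member with eigenvalue $\lambda_k$.

**Definition 3.** The state is *trapped at level $k$* if $m_k\ne0$ and
$$k\le z_k\le k^2,\qquad\operatorname{tr}P_k\le k^a\lambda_k,\qquad V_k\le k^a\lambda_k,\qquad r_k\le\log^3k.\tag{6}$$

A trapped state satisfies $k^{1-o(1)}\le|m_k|\le k^{a/2}$. We define epochs only as long as the states remain trapped.

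The *trigger* of epoch $k$ is its first covariate $x$ with $x\cdot\hat m_k\ge r_k$. The epoch ends after the batch containing the trigger. Label the covariates of that final batch $x_1,\dots,x_b$, with $x_1$ the trigger, and put
$$\tau_k=x_1\cdot\hat m_k,\qquad\Gamma_k=\sum_j|x_j|^2-r_k^2\ \ge0.$$

**Definition 4.** Epoch $k$ is *typical* if the following hold.

- It contains at most $\exp(\log^7k)$ batches, and all its observations satisfy $|x|\le\log^4k$ and $y\le\exp(\log^8k)$.
- $\Gamma_k\le\log^2k$.
- Any $d$ vectors chosen from $x_1,\dots,x_b$ and the eigenbasis of $P_k$ have determinant at least $k^{-2d}$ in absolute value.

It is *strong* if $\tau_k\ge r_k+k^{-1/4}$ and $|x_j\cdot v_k|\ge k^{-1/20}$ for all $j$.

**Lemma 2 (Law of an Epoch).** *Conditionally on the past, an epoch that starts from a trapped state is typical with probability $1-O(k^{-3/2})$ and strong with probability at least $1-k^{-1/20+o(1)}$. Moreover, $\Gamma_k$ is stochastically dominated by $\chi^2_{bd+1}$.*

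*Proof.* Write $r=r_k>0$, and let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Given the position of the trigger, the covariates of the final batch are independent. Each is a standard Gaussian that is conditioned on $x\cdot\hat m_k\ge r$ (the trigger), conditioned on $x\cdot\hat m_k<r$, or unconditioned.

Since $e^{r^2/2}\bar\Phi(r)$ decreases in $r$, we have $\Pr(\tau_k^2-r^2>q)\le e^{-q/2}$, which is the tail of $\chi^2_2$. Conditioning on $x\cdot\hat m_k<r$ makes $|x\cdot\hat m_k|$ stochastically smaller. This proves the claim about $\Gamma_k$, and hence $\Pr(\Gamma_k>\log^2k)=O(k^{-2})$.

The density of $\tau_k$ is at most $\varphi(r)/\bar\Phi(r)\le r+1$. Any unit vector $f$ has a component of length at least $1/\sqrt2$ either along $\hat m_k$ or orthogonal to it. So each $x_j\cdot f$ has density at most $\sqrt2(r+1)=O(\log^3k)$. This gives the probability of being strong.

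Write each determinant as a product of successive distances to spans, listing the eigenvectors first. By the density bound, each factor is at least $k^{-2}$ except with probability $O(k^{-2}\log^3k)$.

Finally, $\bar\Phi(r)\ge\exp(-\log^6k)$, so the bound on the number of batches fails with probability $O(k^{-2})$. Among the next $b\exp(\log^7k)$ observations, the bounds on $x$ and $y$ fail with probability $O(k^{-2})$, by Gaussian tails and Markov's inequality with $\mathbb EY<\infty$. ∎

Let $(m^\circ,P^\circ)$ be the state just before the final batch, and put $\varepsilon_k=e^{-\sqrt k/2}$. In a typical epoch, every $s_j$ in Lemma 1 is at most $1$, because the precision never decreases and $\lambda_k\ge e^k$.

**Lemma 3 (Waiting).** *In a typical epoch from a trapped state, every state $(m,P)$ up to and including $(m^\circ,P^\circ)$ satisfies*
$$|m-m_k|\le\varepsilon_k,\qquad P_k\preceq P\preceq P_k+\varepsilon_k\lambda_kI.$$

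*Proof.* We use induction over the batches. In a batch without a trigger, the hypothesis gives $u_j:=x_j\cdot m\le z_k-\sqrt k+1$. Let $\Delta=m'-m$. By (2),
$$\lambda_k|\Delta|^2\le\sum_j(y_j-w_j)(u_j'-u_j)\le\sum_j(y_j+e^{u_j+1})|x_j||\Delta|.$$
The second inequality holds because $-w_j(u_j'-u_j)$ is positive only if $u_j'<u_j$, and then $w_j\le e^{u_j+1}$ by (3). Thus $|\Delta|\le e^{-\sqrt k}k^{o(1)}$. Applying (3) again gives $w_j\le\lambda_ke^{-\sqrt k+3}$. Now use (4) and sum over at most $\exp(\log^7k)$ batches. ∎

Define
$$G_k=\log\frac{\det P_{k+1}}{\det P_k}\ge0,\qquad D_k=r_k^2+\Gamma_k-r_{k+1}^2.$$
Call a covariate of the final batch *tight* if $x_j\cdot m_{k+1}\ge z_k-2\sqrt k$.

**Lemma 4 (Correction).** *A typical epoch from a trapped state has the following properties.*

1. *Both $\operatorname{tr}P_{k+1}$ and $V_{k+1}$ are at most $(k+1)^a\lambda_{k+1}$. Both $z_{k+1}$ and $\max_jx_j\cdot m_{k+1}$ are at most $z_k+O(\log k)$.*
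2. *Some covariate is tight. Every tight $x_j$ satisfies $x_j\cdot\hat m_{k+1}=r_{k+1}(1+O(k^{-1/2}))$, and its component orthogonal to $\hat m_{k+1}$ has squared length at most $D_k+1$. In particular, $D_k\ge-1$.*
3. *If the epoch is also strong, then $G_k\ge\frac12\log k$.*

*Proof.* We drop the index $k$, use primes for level $k+1$, and put $\Delta=m'-m^\circ$.

*Part 1.* By (2),
$$m'^\top P^\circ m'+\Delta^\top P^\circ\Delta=m^{\circ\top}P^\circ m^\circ+2\sum_j(y_j-w_j)u_j'.$$
The first term on the right is at most $V+\lambda$, by Lemma 3 and (6). Each $(y_j-w_j)u_j'$ is at most $1+y_j^2$, as follows from (3) by considering the two signs of $u_j'$. If $w_j\ge\lambda$, that term is at most $-w_j/2$. Since $2\sum_j(1+y_j^2)\le\lambda$, we obtain
$$m'^\top P^\circ m'\le V+2\lambda,\qquad|\Delta|\le2k^{a/2},\qquad w_j\le2k^a\lambda.\tag{7}$$
With (3) and (4), this gives the bounds on $u_j'$ and $z'$.

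For the other two bounds, we need a better estimate of $w_j$. By typicality, any collection of at most $d$ vectors from the batch and the eigenbasis has least singular value at least $k^{-3d}$. Put $T=k^{7d}\lambda'$. Let $J=\{j:w_j>T\}$, and let $E$ be the set of basis eigenvectors of $P$ with eigenvalue greater than $T$. Averaging $P'\succeq P$ and the inequalities (5) gives
$$P'\succeq\frac{1}{e(b+1)}\Big(P+\sum_jw_jx_jx_j^\top\Big).$$
If $|J|+|E|\ge d$, it follows that $\lambda'\ge Tk^{-6d}/(e(b+1))>\lambda'$, which is impossible. So $|J|+|E|<d$.

Let $\Pi$ be the orthogonal projection onto the span of $E$. Rearranging (2),
$$\sum_{j\in J}w_jx_j+\Pi P\Delta=\sum_jy_jx_j-\sum_{j\notin J}w_jx_j-(I-\Pi)P\Delta-(P^\circ-P)\Delta.$$
The left side is a combination of fewer than $d$ of our vectors, so its norm is at least $k^{-3d}w_j$ for each $j\in J$. The right side has norm at most $k^{o(1)}T(1+|\Delta|)$. Hence, for all $j$,
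$$w_j\le k^{a/2+10d+o(1)}\lambda'.$$

We have $u_j'\le2k^2$, and $w_ju_j'^2\le1$ whenever $u_j'\le0$. By (4), (7) and Lemma 3, both $\operatorname{tr}P'-\operatorname{tr}P$ and $V'-V$ are therefore at most
$$k^{a/2+10d+4+o(1)}\lambda'\le k^{a-1}\lambda'.$$
Since $k^a+k^{a-1}\le(k+1)^a$, part 1 follows.

*Part 2.* Equation (2) gives
$$|\Delta|\le\lambda^{-1}\sum_j(y_j+w_j)|x_j|.\tag{8}$$
If some $w_j\ge\lambda/k$, then $x_j$ is tight by (3). Otherwise $|\Delta|\le k^{-1+o(1)}$, and the trigger is tight because $x_1\cdot m\ge z-\sqrt k$. In particular, $m'\neq0$.

For a tight $x_j$, both $x_j\cdot m'$ and $z'-\sqrt{k+1}$ equal $z(1+O(k^{-1/2}))$. Dividing by $|m'|$ gives the formula for $x_j\cdot\hat m'$. Since $|x_j|\le\log^4k$, it follows that
$$|x_j|^2-(x_j\cdot\hat m')^2\le|x_j|^2-r'^2+1\le D+1.$$

*Part 3.* We have $x_1\cdot m=z-\sqrt k+(\tau-r)|m|$. Part 1 and Lemma 3 then give, in any typical epoch,
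$$-x_1\cdot\Delta\ge(\tau-r)|m|-2\sqrt k.\tag{9}$$
In a strong epoch, the right side is at least $k^{3/4-o(1)}$. By (8), some $w_j\ge k^{3/4-o(1)}\lambda$. Since $P'\succeq\frac12(P+e^{-1}w_jx_jx_j^\top)$,
$$e^{G}\ge2^{-d}e^{-1}w_j(x_j\cdot v)^2/\lambda\ge k^{3/4-1/10-o(1)}\ge k^{1/2}.\qquad∎$$

### A.3 Proof: The Trap Persists

Call a state an *entrance at level $k_0$* if it is trapped at that level and also satisfies $z_{k_0}\ge2k_0$ and $r_{k_0}\le\log k_0$.

**Lemma 5 (Persistence).** *From an entrance at a sufficiently large level $k_0$, we have $\Pr(\mathcal R)\ge1-O(k_0^{-1/2})$.*

*Proof.* Fix the constants
$$K=10da+2,\qquad D_\star=4K(bd+3),\qquad A=2(1+\sqrt{D_\star}).$$
Let $\lambda_k^{(2)}$ be the second smallest eigenvalue of $P_k$. Call epoch $k$ *primed* if
$$r_k\ge\log^2k,\qquad\lambda_k^{(2)}\ge k^{1/(5d)}\lambda_k,\qquad r_k|v_k\cdot\hat m_k|\le A.$$
This depends only on the state at the start of the epoch. A primed epoch is a *jump* if
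$$\frac1{r_k}\le\tau_k-r_k\le\frac2{r_k},\qquad\frac1{20r_k}\le x_1\cdot v_k\le\frac1{10r_k}.$$

The first condition has probability at least $e^{-4}$, since $\bar\Phi(r)\le\varphi(r)/r$. Given such a $\tau_k$, the variable $x_1\cdot v_k$ is Gaussian with mean in $[-2A,2A]$ and variance in $[\frac12,1]$. So, conditionally on the past, a primed epoch is a jump with probability at least $c/r_k\ge c/\log^3k$, for a constant $c>0$.

**Step 1: Exceptional events.** Let $W=W_k=\lceil\log^5k\rceil$. The *window* of $k$ consists of the epochs $i\ge k_0$ with $k-W<i\le k$. Let $B_k$ be the event that the states at levels $k_0,\dots,k$ are trapped and at least one of the following occurs.

- Epoch $k$ is not typical.
- More than $40$ epochs in the window are not strong.
- The sum of $\Gamma_i$ over the window exceeds $(bd+2)W$.
- The window contains at least $W/(2K)$ primed epochs and no jump.

We bound these by successive conditioning, using Lemma 2. The first has probability $O(k^{-3/2})$. The second has probability at most $W^{41}k^{-41/20+o(1)}$. The third has probability at most $e^{-c'W}$, by the Chernoff bound. The fourth has probability at most $(1-c/\log^3k)^{W/(2K)}\le e^{-c'\log^2k}$.

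Hence $\sum_k\Pr(B_k)=O(k_0^{-1/2})$. From now on, suppose that no $B_k$ occurs. We assume that the states through level $k$ are trapped, and prove (6) at level $k+1$. Lemma 4 already gives the upper bounds on $\operatorname{tr}P_{k+1}$, $V_{k+1}$ and $z_{k+1}$. In particular,
$$0\le\log\det P_i-dz_i\le da\log(k+1)\qquad(k_0\le i\le k+1).\tag{10}$$

**Step 2: The precision grows.** If $k+1\le2k_0$, then $z_{k+1}\ge z_{k_0}\ge k+1$. Otherwise, cover $(k/2,k]$ by consecutive windows. Each has at most $40$ epochs that are not strong, so at least $k/4$ epochs in this range are strong. By Lemma 4 and (10),
$$z_{k+1}\ge\frac{k}{8d}\log\frac k2-a\log(k+1)\ge k+1.$$

It remains to bound $r_{k+1}$. Suppose, for a contradiction, that $r_{k+1}>\log^3(k+1)$.

**Step 3: Only triggers matter in the window.** We have $r_{i+1}^2\le r_i^2+\Gamma_i+1$. Every $i$ in the window of $k$ therefore satisfies $r_i^2\ge r_{k+1}^2-(bd+3)W$, and so
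$$\tfrac12\log^3k\le r_i\le\log^3k<r_{k+1}.\tag{11}$$
Thus $k_0$ is not in the window, which has full length $W$. Telescoping the definition of $D_i$ and using (11) gives
$$\sum_{i\text{ in the window}}(D_i+1)\le(bd+3)W,\tag{12}$$
where every summand is nonnegative.

Consider the final batch of an epoch $i$ in the window. For $j\ge2$, we have $|x_j|^2\le\Gamma_i\le\log^2k$, so
$$x_j\cdot m_{i+1}\le(\log k)\,z_{i+1}/r_{i+1}\le z_i/3.$$
Hence $w_j\le\lambda_i^{1/2}$ by (3). With $C^\circ=(P^\circ)^{-1}$ and $\Delta=m_{i+1}-m^\circ$, Lemmas 1 and 3 now give
$$P_{i+1}\preceq P_i+w_1x_1x_1^\top+2\varepsilon_i\lambda_iI,\qquad|\Delta+w_1C^\circ x_1|\le\varepsilon_i.\tag{13}$$

**Step 4: Many epochs are primed.** Take $\lfloor W/K\rfloor$ disjoint blocks of $K$ consecutive epochs in the window. Discard each block containing an epoch that is not strong or has $D_i+1>D_\star$. By (12), at most $40+W/(4K)$ blocks are discarded, so at least $W/(2K)$ remain. We show that each remaining block contains a primed epoch.

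Put $g_i=z_{i+1}-z_i$. Call $i$ *high* if $g_i>\frac34G_i$, and *low* if $g_i<G_i/(2d)$. For a high epoch, $dg_i-G_i\ge G_i/2$, **because $d\ge2$**. For a low epoch, $dg_i-G_i\le-G_i/2$.

By (10), the sum of $dg_i-G_i$ over consecutive epochs has absolute value at most $da\log(k+1)$. Since $G_i\ge\frac12\log i$ in the block, no run of high epochs or of low epochs is longer than $5da$.

Take the first epoch in the block that is not high, and let $i+1$ be the first later epoch that is not low. Both lie in the block, by the choice of $K$. Low epochs are not high, so
$$g_i\le\tfrac34G_i,\qquad g_{i+1}\ge G_{i+1}/(2d).$$
We claim that epoch $i+1$ is primed. Its first condition follows from (11).

For the second, choose a unit vector in the span of the two lowest eigenvectors of $P_{i+1}$ that is orthogonal to the trigger of epoch $i+1$. Testing (13) on it gives $\lambda_{i+2}\le2\lambda_{i+1}^{(2)}$. Hence
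$$\lambda_{i+1}^{(2)}/\lambda_{i+1}\ge\tfrac12e^{g_{i+1}}\ge\tfrac12(i+1)^{1/(4d)}\ge(i+1)^{1/(5d)}.$$

For the third, let $x_1$ be the trigger of epoch $i$. By (13),
$$e^{G_i}\le(1+2\varepsilon_i)^d\big(1+w_1|x_1|^2/\lambda_i\big).$$
So $w_1\ge\lambda_ie^{G_i}k^{-o(1)}\ge\lambda_i$, and $x_1$ is tight by (3). Testing (5) on $v_{i+1}$ gives
$$(x_1\cdot v_{i+1})^2\le e\lambda_{i+1}/w_1\le k^{o(1)}e^{g_i-G_i}\le k^{o(1)}e^{-G_i/4}\le1.$$
Decompose $x_1$ along and orthogonally to $\hat m_{i+1}$. Part 2 of Lemma 4 yields
$$\tfrac12r_{i+1}|v_{i+1}\cdot\hat m_{i+1}|\le1+\sqrt{D_i+1}\le A/2.$$
This proves the claim.

**Step 5: A jump contradicts (11).** Since $B_k$ does not occur, some epoch $i$ in the window is a jump. Lemma 3 gives $C^\circ\preceq P_i^{-1}$ and $\|C^\circ-P_i^{-1}\|\le\varepsilon_i/\lambda_i$. Therefore
$$|C^\circ x_1|\ge\frac{x_1\cdot v_i-\varepsilon_i|x_1|}{\lambda_i},\qquad x_1^\top C^\circ x_1\le\frac{(x_1\cdot v_i)^2+i^{-1/(5d)}|x_1|^2}{\lambda_i}.$$
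Both $|x_1|$ and $1/(x_1\cdot v_i)$ are bounded by powers of $\log k$, so
$$\frac{|C^\circ x_1|}{x_1^\top C^\circ x_1}\ge\frac{1-o(1)}{x_1\cdot v_i}\ge(10-o(1))\,r_i.$$

By (9), $-x_1\cdot\Delta\ge(1-o(1))|m_i|/r_i$. With (13), this gives $|\Delta|\ge9|m_i|$, and so $|m_{i+1}|\ge7|m_i|$. Since $z_{i+1}=z_i+O(\log k)$, we get $r_{i+1}\le r_i/6$. This contradicts (11), and completes the induction.

**Step 6: Rates.** All states are now trapped and all epochs are typical. If batch $t$ belongs to epoch $k$ and $t$ is large, then $t\le\exp(2\log^7k)$. Equivalently,
$$k\ge\exp\big((\tfrac12\log t)^{1/7}\big).$$
By (6) and Lemma 3, $|m^{(t)}|\ge k^{1-o(1)}$ and $\log\lambda_{\min}(P^{(t)})\ge k$. Thus $\mathcal R$ occurs. ∎

### A.4 Proof: Runaway Selection

It remains to reach an entrance. We use a parameter $M\to\infty$. In this section, constants may also depend on the quantities held fixed as $M$ grows.

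Consider an update with a single nonzero covariate $x$, and write $u=x\cdot m$. Lemma 1 gives $P'=P+\tilde wxx^\top$, where
$$u'+sw=u+sy,\qquad\max\{0,\ e^{-s}w-1/s\}\le\tilde w\le w,$$
$$m'=m+\frac{u'-u}{s}Cx,\qquad P'm'-Pm=(y-w+\tilde wu')x.\tag{14}$$

Call the update *large* if $x$ is fixed, $s\asymp1$, $y=O(M)$, and $u+sy$ is positive and of order $M$. Then (3) gives
$$w\asymp\tilde w\asymp M,\qquad u'=\log M+O(1),$$
and $Pm$ changes by $O(M\log M)$.

Call it *small* if $x$ and $y$ are fixed, $s=O(1)$, and $-u$ is positive and of order $M$. Then $u'\le u+sy$, so $w$ is exponentially small in $M$. Thus $P$ changes by $o(1)$, while $m$ and $Pm$ change by $O(1)$.

Suppose that the prior covariance is fixed and $|m^{(0)}|=O(M)$. Consider a fixed number of large and small updates, ending with a large one. Suppose that exactly $d$ are large and that their covariates are linearly independent. All eigenvalues of the final $P$ are then of order $M$, and $|Pm|=O(M\log M)$. The last update also gives $x\cdot m=\log M+O(1)$. Therefore
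$$z=\log M+O(1),\quad|m|\asymp\log M,\quad\operatorname{tr}P=O(\lambda),\quad V=O(\lambda\log^2M).\tag{15}$$
For large $M$, this is an entrance at level $k_0=\lfloor\frac13\log M\rfloor$, with all inequalities strict.

*Proof of part 1.* Fix the prior and let $M$ be an integer. In batch $i=1,\dots,d$, take one observation whose covariate is the $i$th coordinate vector and whose count is $M$. Let the other covariates and counts be zero.

Earlier updates do not change $P_{ii}$, so in batch $i$ we have $1/P^{(0)}_{ii}\le s\le\|(P^{(0)})^{-1}\|$. By induction using (14), $|m|=O(\log M)$ and each update is large. So (15) holds.

Fix $M$ large enough that Lemma 5 gives probability at least $1/2$. By continuity, the same counts produce an entrance for all covariates in some open neighborhood of those chosen. This set of data has positive probability, and later data are independent of it. Hence $\Pr(\mathcal R)>0$.

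Using the entrances (15) themselves as priors and letting $M\to\infty$ shows that the supremum of $\Pr(\mathcal R)$ is one.

*Proof of part 2.* Let $b=1$ and $M=|m^{(0)}|$. By passing to subsequences, it suffices to treat priors for which $m^{(0)}/M$ converges to a unit vector $\mu_0$. Run all these filters on the same data.

Define an auxiliary process $(\mu,\Sigma)$, starting from $\mu_0$ and the prior covariance. A covariate with $x\cdot\mu\le0$ leaves it unchanged. A covariate with $x\cdot\mu>0$ makes the replacement
$$\mu\leftarrow\mu-\frac{(x\cdot\mu)\Sigma x}{x^\top\Sigma x},\qquad\Sigma\leftarrow\Sigma-\frac{\Sigma xx^\top\Sigma}{x^\top\Sigma x}.$$
The vector $\mu$ stays in the range of $\Sigma$, so the denominators are positive. Each replacement enlarges the kernel of $\Sigma$ by the direction $x$.

If $\Sigma$ has rank at least two, then $\Sigma x$ is almost surely not parallel to $\mu$, so $\mu$ stays nonzero. While $\mu\neq0$, the product $x\cdot\mu$ is almost surely nonzero and is positive with probability $1/2$. The $d$th replacement therefore occurs at an almost surely finite stopping time $N$, which does not depend on $M$. The $d$ covariates involved are linearly independent.

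Fix such a data sequence. We claim that $(m/M,C)\to(\mu,\Sigma)$ at every time up to $N$. Indeed, if this holds before an update, then that update is large when $x\cdot\mu>0$ and small when $x\cdot\mu<0$. In either case, (14) and the Sherman–Morrison formula give the claim after the update.

Hence (15) holds at time $N$ for almost every data sequence. By bounded convergence, the probability of an entrance at level $\lfloor\frac13\log M\rfloor$ at time $N$ tends to one. Lemma 5, applied after this stopping time, gives $\Pr(\mathcal R)\to1$. ∎

### A.5 Proof: Accurate Steps, Inaccurate Limit

*The exact posterior.* By the strong law and convexity, the average loss per observation converges almost surely, uniformly on compact sets, to
$$e^{|h|^2/2}-e^{|h^\star|^2/2}\,h^\star\cdot h.$$
This function is strictly convex and is minimized at $h^\star$.

Fix a ball about $h^\star$. By convexity, there is $c>0$ such that the average loss eventually exceeds its value at $h^\star$ by at least $2c$ everywhere outside the ball. On a sufficiently small concentric ball, the excess is eventually at most $c$. The posterior mass outside the first ball is therefore $O(e^{-cbt})$, which proves consistency.

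On $\mathcal R$, the mass that $\rho_t$ gives to any fixed ball tends to zero. Hence $d_{\mathrm{TV}}(\rho_t,\pi_t)\to1$.

*The one-step errors.* Consider an update with $s:=\max_js_j\le1/4$. Let $\gamma=\mathcal N(\hat h,Q^{-1})$ be the Laplace approximation of $\rho^+\propto e^{-U}$, and use the coordinate $\zeta=Q^{1/2}(h-\hat h)$. Since $Q\succeq P$, we have $|x_j\cdot(h-\hat h)|\le\sqrt s|\zeta|$. Thus
$$e^{-\sqrt s|\zeta|}I\preceq\nabla_\zeta^2U\preceq e^{\sqrt s|\zeta|}I.$$
Write $U-U(\hat h)=\frac12|\zeta|^2+R(\zeta)$. Integrating along rays gives
$$|R(\zeta)|\le\sqrt s\,|\zeta|^3e^{|\zeta|/2},\qquad U-U(\hat h)\ge|\zeta|-1.$$

The first bound keeps $\int e^{-(U-U(\hat h))}d\zeta$ bounded below by a constant depending only on $d$. Together, the two bounds then show that $|R|$ has expectation $O(\sqrt s)$ under both $\gamma$ and $\rho^+$. Consequently,
$$\mathrm{KL}(\gamma\|\rho^+)+\mathrm{KL}(\rho^+\|\gamma)=\mathbb E_\gamma R-\mathbb E_{\rho^+}R=O(\sqrt s).$$
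Each of the other two filters minimizes one of these divergences over all Gaussians. Pinsker's inequality therefore gives $d_{\mathrm{TV}}(\rho',\rho^+)=O(s^{1/4})$ for all three filters.

Almost surely, the covariates of batch $t$ have norm at most $t$ for all large $t$, so $s\le t^2/\lambda_{\min}(P^{(t-1)})$. On $\mathcal R$, this decays faster than every power of $t$, and the one-step errors are summable. ∎
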